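# When Is Higher-order Targeting of Higher Order?

Claude

*Autonomous unpublished manuscript*

## Abstract

A higher-order targeted minimum loss-based estimator (TMLE) adds higher-order scores to the least-favorable submodel and lets the likelihood decide how far to move along them. We ask how much of the second-order remainder this removes. For the counterfactual mean and an undersmoothed kernel $K$, we show that targeting of any fixed order $k\ge2$ subtracts $\kappa=K(0)/\int K^2$ times the remainder. Every continuous nonnegative kernel peaked at the origin has $\kappa>1$, and leaving out the diagonal gives $\kappa=0$. Unless $\kappa=1$, the worst-case rate is no better than that of the first-order TMLE. The same holds for cross-validated targeting, whatever algorithm learns the extra covariates. We then show that the unchanged targeting algorithm succeeds when its smoother has an exchangeability property. When the nuisance functions have Hölder smoothness $\beta$ in dimension $d$, the resulting TMLE is efficient for every $\beta>d/4$, the optimal threshold, whereas the failing versions require $\beta\ge d/2$.

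## 1 Introduction

### 1.1 Motivation

A one-step estimator adds the terms of a von Mises expansion to a plug-in estimator, each with the coefficient that the expansion prescribes. The $k$-th order TMLE, or $k$-TMLE, of Carone, Díaz and van der Laan (2014) uses these terms only as directions in a submodel. It never sees their coefficients: multiplying the second-order gradient by ten leaves the estimator unchanged.

At first order this is harmless. The second-order direction, however, is computed from the sample, and at useful bandwidths it consists mostly of noise. It is therefore natural to ask whether the likelihood still takes a step of the right length. We find that it usually does not, and we determine when it does.

### 1.2 Brief review of earlier work

Higher-order one-step estimators were developed by Robins et al. (2008). For a counterfactual mean with two $\beta$-smooth nuisance functions, root-$n$ estimation is impossible when $\beta<d/4$ (Robins et al., 2009), and such estimators are efficient when $\beta>d/4$ (Liu et al., 2017).

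Carone et al. (2014) and Díaz et al. (2016) prove efficiency of the kernel-based 2-TMLE under the assumption that the *targeted* regression has bounded variation norm. The former also expect that extra fluctuation parameters do no asymptotic harm and that cross-validation can replace this assumption. The review of Wang and van der Laan (2026) lists the estimator among those with a third-order remainder. We know of no analysis that dispenses with conditions on the targeted fit. The higher-order TMLE of van der Laan et al. (2021) is a different procedure, which we do not study.

An observation's influence on its own fitted value is known to cause additive biases of order $(nh^d)^{-1}$ (Ichimura and Linton, 2005; Newey and Robins, 2018). McGrath and Mukherjee (2022) derive sharp bounds of this kind for plug-in and first-order estimators. The effect studied here is a *ratio* of two quantities of that order, so it persists when both are far below $n^{-1/2}$.

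### 1.3 Contributions and outline

Section 2 describes the problem. Section 3 computes the remainder of the $k$-TMLE with no condition on the targeted fit. It shows that a kernel of sufficient order can improve the first-order rate if and only if $K(0)=\int K^2$. Section 4 gives a lower bound for cross-validated targeting with arbitrary learned covariates. Section 5 constructs a $k$-TMLE that is efficient for $\beta>d/4$. That threshold is known, but to our knowledge no higher-order TMLE has been shown to reach it. Section 6 concludes, and all proofs are in the Appendix.

## 2 Overview of the problem

### 2.1 Model and notation

We observe $n$ independent copies of $(W,A,Y)\sim P_0$, with $A$ and $Y$ binary. To avoid boundary corrections, $W$ takes values in the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, where it has density $q$. Put
$$g_0(w)=E(A\mid W=w),\qquad Q_0(w)=E(Y\mid A=1,W=w).$$
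The target is $\psi_0=P_0Q_0$, with canonical gradient $D_0=A(Y-Q_0)/g_0+Q_0-\psi_0$.

As in Balakrishnan et al. (2023), the initial estimators $g$ and $Q$ are deterministic sequences, which amounts to conditioning on a training sample. Fix $\beta>0$, $a\in(0,1/2)$, $\delta\in(0,1/4)$ and $L\ge2$, and set
$$b=\frac{\beta}{2\beta+d}.$$
Let $\mathcal C_n$ consist of the triples $(P_0,g,Q)$ such that

1. $g_0,Q_0,g,Q$ take values in $[\delta,1-\delta]$, and $q\ge\delta$;
2. $g_0$ and $q$ have Hölder norm $\|\cdot\|_{C^\beta}$ at most $L$;
3. $\|g-g_0\|_\infty\le n^{-b}\log n$ and $\|Q-Q_0\|_\infty\le n^{-a}\log n$.

Thus $g$ converges at the optimal rate up to a logarithm, and $Q_0$ need not be smooth. When $a=b$, let $\mathcal H_n$ be the subclass in which $g$, $Q$ and $Q_0$ also have $C^\beta$ norm at most $L$.

Upper bounds hold along every sequence of triples, and hence uniformly. We write $X=\tilde O_P(x)$ if for every $\varepsilon>0$ there is $c>0$ such that $P(|X|>n^\varepsilon x)\le n^{-c}$ for large $n$. The positive constants $c$ and $C$ may change from line to line.

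### 2.2 The $k$-TMLE

Let $K$ be bounded, even and supported in $[-1,1]^d$, with integral one. It has *order $\beta$* if its moments of all degrees strictly between $0$ and $\beta$ vanish. All bandwidths satisfy $n^{c_0}\le nh^d\le n^{1-c_0}$ for an arbitrary fixed $c_0>0$. Define
$$N=nh^d,\qquad \hat g(w)=\frac{\sum_jK\{(w-W_j)/h\}A_j}{\sum_jK\{(w-W_j)/h\}},\qquad Z=1-\frac{\hat g}{g}.$$
For fixed $k$, let $Q_k^*$ be the maximum likelihood fit, among units with $A=1$, of
$$\operatorname{logit}Q_\epsilon=\operatorname{logit}Q+\frac{\epsilon_0+\epsilon_1Z+\dots+\epsilon_{k-1}Z^{k-1}}{g}.\tag{2.1}$$
The $k$-TMLE and its remainder are
$$\psi_k^*=P_nQ_k^*,\qquad \mathcal R_k=\psi_k^*-\psi_0-P_nD_0.$$
The estimator is efficient when $\mathcal R_k=o_P(n^{-1/2})$.

For $k=2$ this is the estimator of Carone et al. (2014, Section 5.3.2) and Díaz et al. (2016). For larger $k$ it follows their general recipe, since the covariates are the successive terms of the expansion $1/\hat g=\sum_jZ^j/g$.

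We write $u=1-g_0/g$, so that the usual second-order remainder is $R_2=P_0[u(Q-Q_0)]$.

### 2.3 Where the constant comes from

An informal calculation explains our results. Take $W$ uniform, $g=Q=1/2$ and a linear fluctuation. The 2-TMLE regresses $Y$ on $Z$ among the treated. It then corrects the 1-TMLE by the fitted slope times the imbalance $P_n[(1-2A)Z]$.

The covariance of $Y$ and $Z$ is about $-R_2$. Under undersmoothing, the variance of $Z$ is about $\int K^2/N$. The imbalance comes from each unit's contribution to its own value of $\hat g$, and is about $K(0)/N$. The correction is therefore $-\kappa R_2$, where
$$\kappa=\frac{K(0)}{\int K^2}.$$

## 3 Inference using kernel-based targeting

### 3.1 The remainder of the $k$-TMLE

Write $K_h=h^{-d}K(\cdot/h)$ and
$$g_h=\frac{K_h*(g_0q)}{K_h*q},\qquad m=1-\frac{g_h}{g},\qquad \eta=n^{-b}+N^{-1/2}+h^{\min(\beta,1)}.$$
The function $m$ is the systematic part of $Z$. We assume that it does not exceed the noise:
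$$\|m\|_\infty\le N^{-1/2}n^{o(1)}.\tag{3.1}$$
If $K$ has order $\beta$, then $m=u+O(h^\beta)$, and (3.1) holds whenever $h\le n^{-1/(2\beta+d)}$.

**Theorem 1.** *Let $k\ge2$ and assume (3.1). On $\mathcal C_n$, we have $\max_i|Q_k^*-Q_0|(W_i)=\tilde O_P(n^{-a})$ and*
$$\mathcal R_k=P_n\big[(u-\kappa m)(Q_k^*-Q_0)\big]+\tilde O_P\big(n^{-a}N^{-1/2}\eta\big)+o_P(n^{-1/2}).\tag{3.2}$$

The remainder of the 1-TMLE is $P_n[u(Q_1^*-Q_0)]+o_P(n^{-1/2})$, whose leading term has worst-case order $n^{-a-b}$ up to logarithms. The two estimators can be compared directly.

**Corollary 1.** *Let $K$ have order $\beta$ and $h=n^{-\gamma}$, where $\gamma>1/(2\beta+d)$ and $N^{-1/2}\eta\le n^{-b-c}$. On $\mathcal C_n$, for some $c'>0$,*
$$\mathcal R_2=(1-\kappa)\mathcal R_1+O_P(n^{-a-b-c'})+o_P(n^{-1/2}).$$

Such $\gamma$ always exist. For $d=1$ and $\beta=2$ they form the interval $(1/5,3/5)$.

If $0\le K\le K(0)$, then $\kappa\ge1$, with equality only when $K$ is constant almost everywhere on the set where it is positive. The product Epanechnikov kernel has $\kappa=(5/4)^d$, so second-order targeting *enlarges* the remainder when $d\ge4$. Leaving each unit out of its own smoothed value amounts to redefining $K(0)=0$, and then nothing is removed.

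These results do not contradict Theorem 3 of Carone et al. (2014). Its variation bound on $Q_2^*$ makes the empirical process term $P_n[(A-g_0)(Q_2^*-Q_0)/g]$ negligible. Theorem 1 shows that this term is about $\kappa$ times the second-order remainder, so the bound cannot be regarded as a technicality.

### 3.2 Which kernels improve the rate

**Theorem 2.** *Let $k\ge2$ and $a+b<1/2$.*

*(a) Suppose $\kappa\ne1$. For every bandwidth sequence and every $\varepsilon>0$, there are triples in $\mathcal C_n$ along which*
$$P\big(|\psi_k^*-\psi_0|\ge n^{-a-b-\varepsilon}\big)\to1.\tag{3.3}$$
*The same holds for any data-driven choice among $O(\log n)$ deterministic bandwidths not exceeding $n^{-1/(2\beta+d)}$. If $a=b$, the triples can be taken in $\mathcal H_n$.*

*(b) Suppose $\kappa=1$ and $K$ has order $\beta$. For some bandwidth and some $c>0$, we have $\mathcal R_k=O_P(n^{-a-b-c})+o_P(n^{-1/2})$ on $\mathcal C_n$.*

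Kernels as in (b) exist for every $\beta$. One may take $K(x)=\sum_je_j(0)e_j(x)$ on $[-1,1]^d$, where the $e_j$ are an orthonormal basis of the polynomials of degree less than $\beta$.

On $\mathcal H_n$, the inequality $a+b<1/2$ means $\beta<d/2$. In that range no $k$-TMLE with $\kappa\neq1$ is uniformly root-$n$ consistent.

For $d=1$ and $\beta=2$, Carone et al. (2014) state that the 2-TMLE needs only consistency of $Q$, where the 1-TMLE needs $a>1/10$. By part (a), the 2-TMLE also fails for $a<1/10$ unless $\kappa=1$.

## 4 Inference using cross-validated targeting

One might hope to avoid the problem by cross-validation and a better choice of covariates. We show that neither helps.

Split the sample into a fixed number of folds. For each fold, an arbitrary algorithm uses the other folds to construct a vector $X(w)$ of $J_n\ge1$ covariates. On that fold, set
$$\operatorname{logit}Q^*=\operatorname{logit}Q+\theta^\top X.$$
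The coefficients may differ between folds and may depend on all the data. We require only that

(i) the likelihood of $Q^*$ among the treated be at least that of $Q$;

(ii) $|P_n[A(Y-Q^*)/g]|\le n^{-1/2}$.

This allows pooled fits, iterated targeting and data-driven selection among the covariates.

**Theorem 3.** *Let $a+b<1/2$ and $J_n\le n^\nu$ with $\nu<1-2\max(a,b)$. Suppose that $a\ge b$, or that the covariates are constructed without the outcomes. For every $\varepsilon>0$ there are triples in $\mathcal C_n$, and in $\mathcal H_n$ if $a=b$, along which (3.3) holds with $P_nQ^*$ in place of $\psi_k^*$.*

For instance, the covariates may be estimated higher-order influence functions of any order. On $\mathcal H_n$ the estimator still requires $\beta\ge d/2$.

## 5 Inference using exchangeable smoothers

### 5.1 Construction

Suppose that $\hat g(W_i)$ is the plain average of $A_i$ and of binary variables exchangeable with $A_i$ given $W_i$. Then $E\{A_i\mid W_i,\hat g(W_i)\}=\hat g(W_i)$. This is the in-sample calibration that underlies Venn prediction (Vovk et al., 2005). It implies that the weights $1/\hat g$ balance every function of $(W,\hat g)$ in expectation, including every fluctuation in (2.1). The length of the step then ceases to matter.

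The flat window $K=2^{-d}1_{[-1,1]^d}$ has this property up to an error $O(h^{\min(\beta,2)})$. Higher-order kernels lose it. To exploit more smoothness, we replace a unit's neighbors by simulated ones.

Let $1/h$ be an integer and partition the torus into cubes of side $h$. Let $\mathcal V$ be the space of functions that are polynomials of degree less than $\beta$ on each cube. Following Robins et al. (2008), let $\alpha_h$ be the projection of $1/g_0$ onto $\mathcal V$ in $L^2(g_0q)$. Since $g_0q$ is bounded above and below, $\|\alpha_h-1/g_0\|_\infty\le Ch^\beta$. For this smoother, put $N=\lfloor nh^d/\log^7n\rfloor$.

**Lemma 1.** *There is a rule, not depending on $P_0$, that maps $\lfloor n/N\rfloor$ independent copies of $(W,A)$ to a function $y:\mathbb T^d\to[0,1]$ with two properties. Its restriction to a cube depends only on the observations in that cube. Its mean $g_h=Ey$ satisfies $\|g_h-1/\alpha_h\|_\infty=O(n^{-D})$ for every $D$.*

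Divide the sample into $N$ groups of size at least $\lfloor n/N\rfloor$. Compute $y_l$ from the first $\lfloor n/N\rfloor$ members of group $l$. With $l(i)$ the group of unit $i$ and $U_{il}$ independent uniform variables, define the *exchangeable smoother*
$$\hat g(W_i)=\frac1N\Big[A_i+\sum_{l\ne l(i)}1\{U_{il}\le y_l(W_i)\}\Big].\tag{5.1}$$
The $k$-TMLE is computed from (2.1) as before, which requires $\hat g$ only at the sample points.

### 5.2 Asymptotic linearity and efficiency

**Theorem 4.** *Let $k\ge2$ and $h\le n^{-1/(2\beta+d)}$.*

*(a) For the smoother (5.1), and also for the flat window if $\beta\le2$, we have on $\mathcal C_n$*
$$\mathcal R_k=\tilde O_P\big(n^{-a}\{h^\beta+N^{-k/2}\}\big)+o_P(n^{-1/2}).$$
*With $h\asymp n^{-k/(2\beta+kd)}$, the $k$-TMLE is therefore efficient whenever*
$$a+\frac{k\beta}{2\beta+kd}>\frac12.\tag{5.2}$$

*(b) For the smoother (5.1), we have on $\mathcal H_n$*
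$$\mathcal R_k=\tilde O_P\big(h^{2\beta}+n^{-b}N^{-k/2}\big)+o_P(n^{-1/2}).$$
*For every $\beta>d/4$, some finite order and some bandwidth therefore give an efficient $k$-TMLE.*

At $k=1$, condition (5.2) would be the first-order condition $a+b>1/2$, and each further order strictly weakens it. For $d=1$ and $\beta=k=2$ it holds for every $a>0$. The flat window thus delivers, for any polynomial rate of $Q$, the gain anticipated by Carone et al. (2014), although the differentiability condition in their theorem excludes this kernel.

## 6 Concluding remarks

Solving higher-order score equations does not by itself yield a higher-order estimator. With an undersmoothed kernel, the correction comes from the diagonal of the V-statistic, which higher-order one-step estimators discard. Removing the diagonal removes the correction, and a peaked kernel overstates it. For the existing algorithm, the practical consequence is to use a kernel with $K(0)=\int K^2$.

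Our lower bounds do not cover procedures that also update $g$, or iterated in-sample targeting across several bandwidths. The smoother (5.1) establishes what is attainable and is not tuned for moderate samples. We have not determined whether a $k$-TMLE reaches the optimal threshold when the two nuisance functions have unequal smoothness.

## Appendix: proofs of theorems and lemmas

### Preliminary lemmas

Write $X\prec x$, or $X=O_\prec(x)$, if $(E|X|^p)^{1/p}\le C_{p,\varepsilon}n^\varepsilon x$ for all $p\ge1$ and $\varepsilon>0$. This implies $X=\tilde O_P(x)$. It is preserved by products, conditional expectations and maxima over polynomially many indices. For polynomially bounded variables, we may ignore events of probability smaller than every power of $1/n$. Every $o_P(n^{-1/2})$ below is in fact $\tilde O_P(n^{-1/2-c})$.

For the kernel smoother, put $K_{ij}=K\{(W_i-W_j)/h\}$ and replace the denominator by $D_i=\max(\sum_jK_{ij},\delta N/2)$. By Bernstein's inequality, this changes nothing outside an event of the kind just described.

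Set
$$T=\sqrt NZ,\quad \mu=\sqrt Nm,\quad \xi=A-g_0,\quad v=g_0(1-g_0),\quad \Delta=Q-Q_0.$$
For the kernel smoother let $s^2=v\int K^2/(qg^2)$. For (5.1) let $s^2=v/g^2$ and $\kappa=1$, and define $m$ using the $g_h$ of Lemma 1. In both cases $s$ is bounded above and below.

Throughout, $f$ is a fixed polynomial and $\phi$ is a deterministic function of $w$, bounded uniformly in $n$. The symbol $E_W$ denotes expectation for one unit given its own covariate. Lemmas A1–A3 hold for both smoothers under (3.1). The first is a discrete form of Stein's identity.

**Lemma A1.** *We have $T\prec1$ and*
$$E_W[(T-\mu)f(T)]=s^2E_Wf'(T)+O_\prec(\eta),\tag{A.1}$$
$$\sqrt N\,E_W[\xi f(T)]/g=-\kappa s^2E_Wf'(T)+O_\prec(\eta).\tag{A.2}$$

*Proof.* Consider unit 1 and the kernel smoother. Given $W_1$, Bernstein's inequality and Hölder continuity give
$$D_1/N=q+O_\prec(\eta),\qquad N^{-1}\sum_jK_{1j}^2v(W_j)=qv\int K^2+O_\prec(\eta),$$
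$$\sum_jK_{1j}\{g_0(W_j)-g_h(W_1)\}\prec\sqrt N\,h^{\min(\beta,1)}.$$
In the last sum, the terms with $j\ne1$ are centered by the definition of $g_h$. With $c_j=-\sqrt NK_{1j}/(D_1g)$ and $v_j=v(W_j)$, it follows that
$$T=\mu'+\sum_jc_j\xi_j,\qquad \mu'=\mu+O_\prec(\eta),$$
$$\sum_jc_j^2v_j=s^2+O_\prec(\eta),\qquad \sqrt Nc_1v_1/g=-\kappa s^2+O_\prec(\eta).$$
Given $\mathcal G=\sigma(W_1,\dots,W_n)$, the quantities $\mu'$ and $c_j$ are fixed, $|c_j|\le CN^{-1/2}$, and the $\xi_j$ are independent centered Bernoulli variables. The same representation holds for (5.1), with $\mathcal G=\sigma(W_1)$, $c_j=-N^{-1/2}/g$, and the $\xi_j$ equal to its $N$ centered summands.

Hoeffding's inequality gives $T\prec1$. Let $\nabla_j$ denote the change when the $j$-th Bernoulli variable goes from 0 to 1. Then
$$E[\xi_jf(T)\mid\mathcal G]=v_jE[\nabla_jf(T)\mid\mathcal G]=v_jc_jE[f'(T)\mid\mathcal G]+c_j^2\,O_\prec(1).$$
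Taking $j=1$ gives (A.2). Multiplying by $c_j$ and summing gives (A.1). ∎

**Lemma A2.** *The variances of $P_n[\phi f(T)]$ and $P_n[A\phi f(T)]$ are $O_\prec(N/n)$. The variance of $P_n[\xi\phi f(T)]$ is $O_\prec(1/n)$.*

*Proof.* Resample unit $j$, including its uniform variables. For $i\ne j$, this changes $T_i$ only if $W_i$ is within sup-distance $h$ of the old or new $W_j$. There are $O_\prec(N)$ such units, and each $T_i$ changes by $O_\prec(N^{-1/2})$. The first two averages thus change by $O_\prec(\sqrt N/n)$, and the Efron–Stein inequality gives the first claim.

Let $T_i^0$ be $T_i$ with $A_i$ set to zero. Then $T_i-T_i^0=c_{ii}A_i$, where $c_{ii}=O(N^{-1/2})$ changes by $O(N^{-3/2})$ when a neighbor is resampled. Hence $\xi_i\phi_i\{f(T_i)-f(T_i^0)\}$ is $O_\prec(N^{-1/2})$ and changes by $O_\prec(1/N)$ when a neighbor is resampled. By Efron–Stein, its average has variance $O_\prec(1/n)$.

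It remains to treat $\sum_i\xi_iH_i$, where $H_i=\phi_if(T_i^0)$ does not depend on $A_i$. Given all covariates and uniform variables, for $i\ne j$,
$$E[\xi_i\xi_jH_iH_j]=v_iv_jE[\nabla_jH_i\,\nabla_iH_j],$$
where $\nabla_j$ now refers to $A_j$. This is $O_\prec(1/N)$ for neighbors and zero otherwise. The second moment of the sum is therefore $O_\prec(n)$. ∎

Let $G$ be standard normal. Induction in (A.1) gives $E_WT^j=E(\mu+sG)^j+O_\prec(\eta)$. Together with (A.2) and Lemma A2, this yields
$$P_n[A\phi T^j]=\int\phi\,g_0\,q\,E(\mu+sG)^j+\tilde O_P(\eta+h^{d/2}).\tag{A.3}$$

Reparametrize (2.1) as $\operatorname{logit}Q_\theta=\operatorname{logit}Q+\theta^\top X$, where $X=(1,T,\dots,T^{k-1})^\top/g$. The score of the average log-likelihood is $S(\theta)=P_n[AX(Y-Q_\theta)]$. Conditioning on everything but the outcomes gives
$$S(0)=-P_n[AX\Delta]+\tilde O_P(n^{-1/2})=\tilde O_P(n^{-a}).\tag{A.4}$$

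**Lemma A3.** *With probability $1-O(n^{-c})$ the maximizer $\hat\theta$ exists and is unique. Moreover, $|\hat\theta-\theta|\le\tilde O_P(1)|S(\theta)|$ uniformly over $|\theta|\le n^{-a/2}$. In particular, $\hat\theta=\tilde O_P(n^{-a})$. Uniformly over the sample points,*
$$Q_k^*-Q=\sum_l\gamma_l\,\phi_l\,T^{j_l}+\tilde O_P(1/n).\tag{A.5}$$
*The sum has a fixed number of terms, each $\phi_l$ is a fixed polynomial in $Q$ and $1/g$, and each $\gamma_l$ is a nonconstant monomial in $\hat\theta$.*

*Proof.* Let $p_\theta$ be the polynomial with coefficient vector $\theta$. Inverting the substitution $x\mapsto\mu+sx$ shows that
$$Ep_\theta(\mu+sG)^2\ge c(1+|\mu|)^{-2k}|\theta|^2.$$
By (3.1) and (A.3), the inverse of the least eigenvalue of $P_n[AXX^\top]$ is $\tilde O_P(1)$.

On the ball $|\theta|\le n^{-a/2}$ we have $\max_i|\theta^\top X_i|=\tilde O_P(n^{-a/2})$. The log-likelihood is therefore strongly concave there, with a modulus whose inverse is $\tilde O_P(1)$. By (A.4), it is smaller on the boundary than at zero. Concavity gives existence, uniqueness and the stated bound. Expanding the expit function to an order exceeding $1/a$ gives (A.5). ∎

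Finally, let $p$ be any polynomial of degree less than $k$ with $p(0)=1$, and put
$$\rho=1-Ap(Z)/g.$$
The score equations give $\psi_k^*=P_n[Q_k^*+(1-\rho)(Y-Q_k^*)]$. Hence
$$\mathcal R_k=P_n[\rho(Q_k^*-Q_0)]+P_n\big[A\{p(Z)/g-1/g_0\}(Y-Q_0)\big].$$
The last term is centered given everything but the outcomes, and its variance is $O_\prec(\eta^2/n)$. Thus
$$\mathcal R_k=P_n[\rho(Q_k^*-Q_0)]+o_P(n^{-1/2}).\tag{A.6}$$
Also, $\rho-u=-\xi/g-A\{p(Z)-1\}/g$, and $\sqrt N\{p(Z)-1\}$ is a polynomial in $T$ with bounded coefficients. Lemma A2 therefore gives
$$\operatorname{Var}P_n[(\rho-u)\phi f(T)]\prec1/n.\tag{A.7}$$

### Proof of Theorem 1

The uniform bound follows from Lemma A3. Choose $p(z)=1+\kappa z$. Since $A/g=1-u+\xi/g$,
$$\rho-u+\kappa m=-\xi/g-\kappa(Z-m)+\kappa uZ-\kappa Z\xi/g.$$
Multiply by $f(T)$ and apply $E_W$. By (A.1) and (A.2), the first two terms cancel up to $O_\prec(N^{-1/2}\eta)$. The third is $O_\prec(n^{-b}N^{-1/2})$. The fourth is $O_\prec(1/N)$, by (A.2) applied to $t\mapsto tf(t)$.

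By (3.1) and Lemma A2, $P_n[m\phi f(T)]$ has variance $O_\prec(1/n)$. With (A.7), we obtain
$$P_n[(\rho-u+\kappa m)\phi f(T)]=\tilde O_P(N^{-1/2}\eta+n^{-1/2}).\tag{A.8}$$
By (A.5), $Q_k^*-Q_0=\Delta+(Q_k^*-Q)$ is, up to $\tilde O_P(1/n)$, a finite combination of functions $\phi T^j$ with coefficients $\tilde O_P(n^{-a})$. Substituting (A.8) into (A.6) proves (3.2). ∎

### Proof of Corollary 1

For $k=1$, expansion (A.5) involves only deterministic functions of $w$. Since $P_n[\xi\phi]=\tilde O_P(n^{-1/2})$, identity (A.6) with $p=1$ gives
$$\mathcal R_1=P_n[u(Q_1^*-Q_0)]+o_P(n^{-1/2}).$$
Evaluate the score of the two-parameter model at $Q_1^*$. Its first coordinate is zero, and its second is
$$-P_n[AT(Q_1^*-Q_0)/g]+\tilde O_P(n^{-1/2}).$$
The choice of $\gamma$ gives $\|\mu\|_\infty\le n^{-c}$, so this is $\tilde O_P(n^{-a-c})$ by (A.3) and (A.5). Lemma A3 yields $\max_i|Q_2^*-Q_1^*|(W_i)=\tilde O_P(n^{-a-c})$. Insert this and $m-u=O(h^\beta)=O(n^{-b-c})$ into (3.2). ∎

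### Proof of Theorem 2

For (b), Theorem 1 bounds $\mathcal R_k$ by $\tilde O_P\{n^{-a}(h^\beta+N^{-1/2}\eta)\}+o_P(n^{-1/2})$. Take $h=n^{-\gamma}$ with $\gamma$ slightly larger than $1/(2\beta+d)$.

For (a), it suffices to prove (3.3) with $2\varepsilon$ in place of $\varepsilon$, for small $\varepsilon$. We may assume that $\varepsilon<1/2-a-b$ and $\eta\le n^{-2\varepsilon}$. Set $r=n^{-b-\varepsilon}$ and $r'=n^{-a}/\log n$. We take $q=1$, $Q_0=1/2$ and
$$u=r\cos(2\pi\omega\cdot w),\qquad\Delta=r'\cos(2\pi\omega\cdot w),$$
for a nonzero $\omega\in\mathbb Z^d$ with $|\omega|_\infty\le n^{1/(2\beta+d)}$. In both cases below, the triple lies in $\mathcal C_n$ for large $n$, and in $\mathcal H_n$ if $a=b$.

*Case 1: $N\le n^{2b+\varepsilon}$.* Take $\omega=(1,0,\dots,0)$, $g_0=1/2$ and $g=1/\{2(1-u)\}$. Then $m=u$ and $r\sqrt N\le n^{-\varepsilon/2}$, so (3.1) holds.

By translation invariance, $(A_1,\hat g(W_1))$ is independent of $W_1$. Since
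$$T=\mu+(1-u)\sqrt N(1-2\hat g),$$
each $E_W[AT^j/g]$ is a constant plus $O_\prec(r\sqrt N)$. We have $\int\Delta=0$ and $rr'\ge n^{-1/2}$. Equation (A.4) and Lemmas A2 and A3 therefore give $\hat\theta=\tilde O_P(rr'\sqrt N)$. By (A.5) and (A.8), with $p(z)=1+\kappa z$,
$$P_n[\rho(Q_k^*-Q)]=\tilde O_P\big\{rr'\sqrt N(r+N^{-1/2}\eta+n^{-1/2})\big\}=\tilde O_P(rr'n^{-c}).$$
Next, the constant $\chi=4E[A_1\hat g(W_1)]$ equals $1+O(1/N)$, and
$$E_W\rho=1-(1+\kappa)(1-u)+\kappa\chi(1-u)^2.$$
Using $\int\Delta=\int u^2\Delta=0$, we get $E[\rho\Delta]=(1+\kappa-2\kappa\chi)rr'/2$. Equations (A.6) and (A.7) now give
$$\mathcal R_k=(1-\kappa)rr'/2+\tilde O_P(rr'n^{-c}).$$
The triple does not depend on $h$, and all bounds are uniform in $h$. A union bound proves the assertion about data-driven bandwidths.

*Case 2: $N>n^{2b+\varepsilon}$.* Let $\hat K(t)=\int K(x)\cos(2\pi t\cdot x)\,dx$. Parseval's identity gives
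$$\sum_{\omega\in\mathbb Z^d}\hat K(h\omega)^2=h^{-d}\int K^2.$$
At least $n^{1-2b}$ frequencies are available, so one of them satisfies $\hat K(h\omega)^2\le Cn^{2b}/N$. Use it, with $g=1/2$ and $g_0=(1-u)/2$. Then $m=\hat K(h\omega)u$, so
$$\|\mu\|_\infty\le Cn^{-\varepsilon},\qquad\|m\|_\infty=o(r).$$
Each function $g_0E(\mu+sG)^j$ is constant up to $O(n^{-\varepsilon})$. Thus (A.3), (A.4) and $\int\Delta=0$ give $S(0)=\tilde O_P(r'n^{-c})$. By Lemma A3, $Q_k^*-Q=o_P(r')$ uniformly over the sample. Theorem 1 yields
$$\mathcal R_k=\{1+o_P(1)\}rr'/2+\tilde O_P(n^{-a-b}\eta)=\{1+o_P(1)\}rr'/2.$$

In both cases $P_nD_0=O_P(n^{-1/2})=o_P(rr')$, which completes the proof. ∎

### Proof of Theorem 3

Put $r=n^{-b-\varepsilon}$, $r'=n^{-a-\varepsilon}$ and $t=C(J_n\log n/n)^{1/2}$, with $C$ large. For small $\varepsilon$ we have $t=o(\min(r,r'))$ and $n^{-1/2}=o(rr')$.

Partition the torus into $M=\lceil n^{1/(2\beta+d)}\rceil^d$ equal cubes. Let $\varphi_l$ be the copy on cube $l$ of a fixed nonzero smooth function $\varphi$, with $|\varphi|\le1$ and support inside the unit cube. For independent fair signs $\lambda_l$, set $\Phi=\sum_l\lambda_l\varphi_l$ and
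$$q=1,\quad g=Q=\tfrac12,\quad u=r\Phi,\quad\Delta=r'\Phi,\quad g_0=\tfrac12(1-u),\quad Q_0=\tfrac12-\Delta.$$
For large $n$, all these triples lie in the required class. We work under the mixture over the signs. With probability tending to one, every cube contains at most $2n/M$ observations, and we restrict to this event. Write $\|f\|_n^2=P_nf^2$.

*The other folds reveal little about the signs.* Fix a fold. Let $\mathcal T$ consist of all the $W_i$ and the data used to construct this fold's covariates. Given $\mathcal T$, the signs are independent, with means $\bar\lambda_l$. If $p_\pm$ are the densities of the data in cube $l$ under the two signs, then
$$E\bar\lambda_l^2=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\mathrm{KL}(p_+,p_-)\le C\frac nM(r^2+r'^2).$$
The term $r'^2$ is absent if outcomes are not used. Under either hypothesis of the theorem, the bound is $Cn^{-2\varepsilon}$. Hence $\bar u=E(u\mid\mathcal T)$ satisfies $\|\bar u\|_n=o_P(r)$.

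*A uniform bound over the submodel.* Consider the vectors $(Q_\theta(W_i)-1/2)_i$ on this fold, extended by zero elsewhere, and round their entries down to multiples of $1/n$. A rounded vector is determined by the signs of $O(n^2)$ affine functions of $\theta$. The rounded vectors thus form a $\mathcal T$-measurable set of size at most $n^{CJ_n}$.

By Hoeffding's inequality and a union bound, with probability tending to one, each of
$$P_n[(1-2A-u)f],\qquad P_n[(1-2A-u)f^2],$$
$$P_n[\{A(2Y-1)+(1-u)\Delta\}f],\qquad P_n[(u-\bar u)f]$$
is at most $t\|f\|_n$ in absolute value, for all rounded vectors $f$. For the first three, condition on $\mathcal T$ and the signs. For the fourth, condition on $\mathcal T$ and use
$$r^2\sum_l(P_n[\varphi_lf])^2\le2r^2\|f\|_n^2/M\le2\|f\|_n^2/n.$$

*Conclusion.* Now let $f=Q^*-1/2$. Summing over folds and undoing the rounding gives
$$|P_n[(1-2A)f]|\le o_P(r)\|f\|_n+C/n,$$
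$$P_n[Af^2]\ge\|f\|_n^2/3-Ct\|f\|_n-C/n,$$
$$|P_n[A(2Y-1)f]|\le Cr'\|f\|_n+C/n.$$
Condition (i) reads $P_n[A\log\{1+2(2Y-1)f\}]\ge0$. Since $\log(1+x)\le x-x^2/4$ on $(-1,1)$, it implies $P_n[Af^2]\le2P_n[A(2Y-1)f]$. Hence $\|f\|_n=O_P(r')$ and $P_n[(1-2A)f]=o_P(rr')$.

By condition (ii),
$$P_nQ^*=P_n[1/2+A(2Y-1)]+P_n[(1-2A)f]+O(n^{-1/2}).$$
Given the signs, the first average has mean $\psi_0+\int u\Delta$ and variance at most $1/n$. Therefore
$$P_nQ^*-\psi_0=\{1+o_P(1)\}\,rr'\int\varphi^2$$
under the mixture. For each $n$, some choice of signs makes the probability of an error exceeding $n^{-a-b-3\varepsilon}$ at least as large as under the mixture. Since $\varepsilon$ can be arbitrarily small, the theorem follows. ∎

### Proof of Lemma 1

We estimate truncated Neumann series by products of independent averages, the device behind the estimators of Liu et al. (2017).

Fix a cube. Let $\pi(w)$ list the monomials of degree less than $\beta$, in coordinates rescaled to the unit cube. Let $\Sigma$ and $\zeta$ be the means of $A\pi\pi^\top$ and $\pi$ given that $W$ lies in the cube. Then $\Sigma\succeq cI$ and $\alpha_h=\pi^\top x^*$, where $x^*=\Sigma^{-1}\zeta$.

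Let $B=\lceil\log^2n\rceil$. The expected number of observations in the cube is at least $c\log^7n$. There are therefore at least $B^3$ of them, except with probability smaller than every power of $1/n$. On the exceptional event set $y=1/2$. Otherwise use the first $B^3$, which are independent draws from the conditional law.

Choose a constant $\tau\in(0,\delta/2]$ with $\tau|\pi|^2\le1$. Form averages $(\hat\Sigma_j,\hat\zeta_j)$ from $B$ blocks of $B$ draws, and set
$$x_0=0,\qquad x_j=x_{j-1}+\tau(\hat\zeta_j-\hat\Sigma_jx_{j-1}).$$
Independence gives $Ex_B=x^*-(I-\tau\Sigma)^Bx^*$. Since $0\preceq\tau\hat\Sigma_j\preceq I$, we always have $|x_B|\le CB$. Also,
$$x_j-x^*=(I-\tau\hat\Sigma_j)(x_{j-1}-x^*)+\tau(\hat\zeta_j-\hat\Sigma_jx^*).$$
For any small fixed $e>0$, all block averages are within $e$ of their means except with probability $O(Be^{-cB})$. On that event the recursion contracts, and $|x_B-x^*|\le Ce$ for large $n$.

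Let $\hat\alpha(w)$ be $\pi(w)^\top x_B$ clipped to $[1,1/\tau]$. For large $n$, the value $\alpha_h(w)$ lies at distance at least $\delta/2$ from the ends of this interval. Hence $\bar\alpha=E\hat\alpha$ equals $\alpha_h+O(n^{-D})$ for every $D$.

Take $B$ independent copies $\hat\alpha_j$ and set
$$z_0=0,\qquad z_j=(1-\tau\hat\alpha_j)z_{j-1}+\tau,\qquad y=z_B.$$
By induction $z_j\in[0,1]$. By independence $Ez_B=\{1-(1-\tau\bar\alpha)^B\}/\bar\alpha$, which proves the claim. ∎

### Proof of Theorem 4

For both smoothers $\|g_h-g_0\|_\infty\le Ch^\beta$ and $N\le n^{2b}$. Thus (3.1) holds and $u\prec N^{-1/2}$. Choose $p(z)=1+z+\dots+z^{k-1}$, so that
$$1-\hat g\,p(Z)/g=1-(1-Z)p(Z)=Z^k.$$

Condition on $W_1$ and, for the flat window, on which other units fall in its window. Then $\hat g(W_1)$ is the average of $A_1$ and of independent Bernoulli variables with mean $g_h(W_1)$.

Let $E'_W$ denote expectation when $A_1$ is also given mean $g_h(W_1)$. This change of law has a bounded likelihood ratio. Under the new law the summands are exchangeable, so the conditional mean of $A_1$ given $\hat g(W_1)$ is $\hat g(W_1)$. Consequently,
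$$E'_W[\rho f(T)]=E'_W[Z^kf(T)]\prec N^{-k/2}.$$
Write $e_x=E_W[\rho f(T)\mid A=x]$, and note that $\rho=1$ when $A=0$. The identity
$$g_0e_1+(1-g_0)e_0=\frac{g_0}{g_h}\{g_he_1+(1-g_h)e_0\}+\Big(1-\frac{g_0}{g_h}\Big)e_0$$
then gives
$$E_W[\rho T^j]=(1-g_0/g_h)\Gamma_j+O_\prec(N^{-k/2}),\qquad\Gamma_j=E_W[T^j\mid A=0]\prec1.$$
By (A.7), Lemma A2 and $u\prec N^{-1/2}$, we conclude that
$$P_n[\rho\phi T^j]=\int(1-g_0/g_h)\,\phi\,\Gamma_j\,q+\tilde O_P(N^{-k/2}+n^{-1/2}).\tag{A.9}$$
The integral is $O_\prec(h^\beta)$. Part (a) follows from (A.5) and (A.6).

For (b), we may replace $1/g_h$ by $\alpha_h$ in (A.9), by Lemma 1. The definition of $\alpha_h$ as a projection gives, for every bounded $F$,
$$\Big|\int(1-g_0\alpha_h)Fq\Big|=\Big|\int(1/g_0-\alpha_h)F\,g_0q\Big|\le Ch^\beta\inf_{F'\in\mathcal V}\|F-F'\|_\infty.\tag{A.10}$$
For $F=\Delta$, the right side is $O(h^{2\beta})$.

Now consider $F=\phi_l\Gamma_j$, with $\phi_l$ from (A.5). Given $W$ and $A=0$,
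$$T=\mu+\frac{g_h}{g\sqrt N}-\frac{V-(N-1)g_h}{g\sqrt N},\qquad V\sim\operatorname{Bin}(N-1,g_h).$$
Hence $F$ is a polynomial of fixed degree in $(\mu,g_h,1/g,Q)$, with bounded coefficients. Replacing $(\mu,g_h)$ by $(\sqrt Nu,g_0)$ changes it uniformly by $O_\prec(\sqrt Nh^\beta)$.

On $\mathcal H_n$ we have $\|\sqrt Nu\|_\infty\prec1$ and $\|\sqrt Nu\|_{C^\beta}\le C\sqrt N$. The product inequality
$$\|F_1F_2\|_{C^\beta}\le C\big(\|F_1\|_\infty\|F_2\|_{C^\beta}+\|F_1\|_{C^\beta}\|F_2\|_\infty\big)$$
(Hörmander, 1976, Theorem A.7) shows that the modified polynomial has $C^\beta$ norm $O_\prec(\sqrt N)$. The right side of (A.10) is therefore $O_\prec(\sqrt Nh^{2\beta})$.

In (A.5), this term is multiplied by $\gamma_l=\tilde O_P(n^{-b})$, and $n^{-b}\sqrt N\le1$. Equations (A.6) and (A.9) now give the bound in (b).

Finally, let $\beta>d/4$. Choose $h\asymp n^{-\gamma}$ with
$$\max\Big\{\frac1{4\beta},\frac1{2\beta+d}\Big\}<\gamma<\frac1d,$$
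and then choose $k\ge2$ with $b+k(1-\gamma d)/2>1/2$. Both $h^{2\beta}$ and $n^{-b}N^{-k/2}$ are then $O(n^{-1/2-c})$, so the $k$-TMLE is efficient. ∎
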